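# The Condition Number Is a Computational Barrier for Sparse Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_1+\ell_2$ regularized empirical risk minimization with the smooth hinge loss, when the optimum has $s$ nonzero features and few support vectors. We ask how many of the $d$ features must be read per sample to reach a fixed relative accuracy. When the number $n$ of samples is large, there are three different answers.

With unlimited computation, a randomized algorithm reads $\tilde O(s^2)$ features per sample, and the condition number $\kappa$ enters only logarithmically. In polynomial time, $\tilde O(s(1+\kappa/n))$ features suffice. Under the Dense versus Random conjecture, this exponent of $\kappa/n$ cannot be lowered, even at the price of any polynomial in $s$. Finally, a deterministic algorithm needs $\Omega(d)$ features per sample, even when $s=1$ and $\kappa\le n$.

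Thus the sparse primal-dual rate cannot be accelerated, for a reason that no oracle lower bound can detect.

## 1. Introduction

A sparse linear classifier is commonly trained by solving

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\varphi(1-a_i^\top x)+\frac\mu2\|x\|^2+\lambda_0\|x\|_1, \tag{1}$$

where $a_i\in\mathbb R^d$ is a sample multiplied by its label, and

$$\varphi(h)=\int_0^{\max(h,0)}\min(v,1)\,dv$$

is the smooth hinge loss. The condition number is $\kappa=\max_i\|a_i\|^2/\mu$.

The optimum often uses only $s\ll d$ features and has only $t\ll n$ support vectors. Then $s$ columns and $t$ rows of the data matrix suffice to certify it. Lei et al. (2017) designed Doubly Greedy Primal-Dual Coordinate Descent (DGPD) to exploit such sparsity. They stated a running time of $O(s(n+d)(1+\kappa/n)\log(1/\epsilon))$ for $s$-sparse iterates. They left open an accelerated version, with $\sqrt{\kappa/n}$ in place of $\kappa/n$.

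We ask what is possible when sparsity is assumed only at the optimum. Under a standard conjecture on dense subgraphs, we show that the linear dependence on $\kappa/n$ is optimal. The obstruction is computational, although (1) is strongly convex and solvable in polynomial time. Very few entries need to be read, but deciding which ones to read is hard.

Section 2 gives the model, earlier work and our results. Section 3 presents two algorithms, and Section 4 analyzes them. Section 5 proves the lower bounds.

## 2. Formulation and related work

**Notations:** The data matrix $A$ has rows $a_i$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Multiplying (1) by $n$ and rescaling $x$ and $A$ gives

$$P(x)=\sum_{i=1}^n\varphi(h_i(x))+g(x),\qquad h_i(x)=1-a_i^\top x,\qquad g(x)=\tfrac12\|x\|^2+\lambda\|x\|_1, \tag{2}$$

with $\|a_i\|^2\le\kappa/n$. We use this form throughout. Its minimizer is $x^*$ and its minimum is $P^*$. An *$\epsilon$-solution* is a point with $P(x)\le(1+\epsilon)P^*$. It need not be sparse.

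**Assumptions:** An algorithm is given $n,d,\lambda$ and bounds $s,t,K\ge1$ such that:

- $\|a_i\|^2\le K$ for all $i$, so $K$ plays the role of $1+\kappa/n$;
- $\|x^*\|_0\le s$;
- at most $t$ samples have $h_i(x^*)>0$.

The algorithm reads entries of $A$ adaptively, with no free preprocessing. A randomized algorithm must succeed with probability $2/3$. It is *efficient* if its time is polynomial in the bit length of the whole instance, including the unread entries.

We put $\ell=C_0\log(2ndK/\epsilon)$ for a large constant $C_0$, and $\tilde O$ hides powers of $\ell$. Bounds on the expected number of reads become worst-case bounds by stopping at a constant multiple.

### 2.1. Primal and dual formulations

The dual of (2) maximizes $\sum_i(y_i-y_i^2/2)-g^*(A^\top y)$ over $y\in[0,1]^n$. Its solution is $y_i^*=\varphi'(h_i(x^*))$, and optimality is equivalent to $A^\top y^*\in\partial g(x^*)$. Strong convexity of $g$ therefore gives, for all $x$,

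$$g(x)-g(x^*)+\sum_i y_i^*\big(h_i(x)-h_i(x^*)\big)\ \ge\ \tfrac12\|x-x^*\|^2. \tag{3}$$

We also have

$$\frac1{8K}\le P^*\le t,\qquad \|x^*\|^2\le2P^*\le n. \tag{4}$$

For the first inequality, either $\|x^*\|\ge1/(2\sqrt K)$ or every $h_i(x^*)\ge1/2$. The second follows from duality and $g^*\ge0$. The last follows from $P(0)=n/2$.

### 2.2. Related work

Dual coordinate ascent solves (1) in time $\tilde O(ndK)$ (Shalev-Shwartz & Zhang, 2013). Acceleration improves this to $\tilde O(nd\sqrt K)$ (Zhang & Xiao, 2014).

The sparse bounds of Lei et al. (2017; 2019) assume sparsity of intermediate primal minimizers, and we do not use them. The iteration bound printed for DGPD also needs a condition on the dual: if $A=0$, all primal iterates vanish, yet halving the dual gap takes $n/2$ coordinate steps.

Sampling gives sublinear algorithms for games and classification (Grigoriadis & Khachiyan, 1995; Clarkson et al., 2012; Carmon et al., 2020). The known lower bounds for these problems, and for finite sums (Woodworth & Srebro, 2016), are information-theoretic. Maiti et al. (2023) find the equilibria of an $n\times n$ zero-sum game with support size $k$ from $\tilde O(nk^5)$ entries, by randomized elimination over all supports. Our first algorithm follows that idea, with the constraint sampling of Clarkson (1995).

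Gaps between information and computation are known in learning (Decatur et al., 1999) and property testing (Ferreira Pinto et al., 2025). Two results are closest to ours. Foster et al. (2016) prove hardness of online sparse regression with few features per example. Lin et al. (2026) show, under a Small-Set Expansion hypothesis, that the output sparsity in sparse least squares must be nearly linear in the restricted condition number. Both concern a nonconvex benchmark, the best sparse predictor. Our problem is convex, and neither the output nor the reads per sample are restricted.

This leads to the following question: *when the optimum is sparse, what dependence on the condition number is necessary, and why?*

### 2.3. Our Contribution

*Table 1. Earlier running times and our bounds on entries read. The last three rows concern fixed relative accuracy. The constants $C,\delta>0$ are arbitrary.*

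| | Bound | Extra assumption |
|---|---|---|
| Accelerated dense methods | $\tilde O(nd\sqrt K)$ | – |
| DGPD, as stated | $\tilde O(s(n+d)K)$ | sparse iterates |
| Algorithm 1 | $\tilde O(s^2n+s(t+\sqrt n)d)$ | unlimited computation |
| Algorithm 2 | $\tilde O((sn+td)K)$ | – |
| Any efficient algorithm | not $\tilde O(s^CK^{1-\delta}n)+(dtK)^Cn^{1-\delta}$ | Dense versus Random |
| Any deterministic algorithm | $\Omega(nd)$, already for $s=K=1$ | – |

**Theorem 2.1. Main result (informal).** *Let $n$ be at least a large polynomial in $d,t,K$, and fix a small relative accuracy. The average number of features read per sample behaves as follows.*

1. *With unlimited computation, $\tilde O(s^2)$ suffice.*
2. *In polynomial time, $\tilde O(sK)$ suffice. Under the Dense versus Random conjecture, $\mathrm{poly}(s)K^{1-\delta}$ do not, for any $\delta>0$.*
3. *Without randomness, $\Omega(d)$ are necessary.*

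In particular, under the conjecture there are instances on which $nd^\delta$ entries suffice, yet every efficient algorithm needs $nd^{1-\delta}$. Some complexity assumption is unavoidable, because Algorithm 1 becomes efficient if $\mathrm{NP}\subseteq\mathrm{BPP}$.

These results have three limits. We do not determine the optimal power of $s$. The bound for Algorithm 2 counts entries rather than operations, and is polynomial in $1/\epsilon$. Our hard instances have $t\ge d$, so they do not exclude accelerated bounds in which a power of $t$ multiplies $n$.

## 3. Two methods that read few features

### 3.1. A tournament on common support vectors

Reading $s$ columns reveals every residual $h_i(x)$ of an $s$-sparse candidate $x$. If $x$ has few support vectors, we can also read those rows in full. This does not reveal $P(x')$ for another candidate $x'$. It does let us compare $x$ and $x'$ on the support vectors they share, and the optimum wins this comparison.

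Put $\tau=(\epsilon/(10ndK))^4$. Let $\mathcal X$ be the set of $s$-sparse vectors of norm at most $\sqrt n$ whose coordinates are multiples of $\tau/(dK)$. Define $T(x)=\{i:h_i(x)>\tau\}$ and

$$\Gamma(x,x')=g(x)-g(x')+\sum_{i\in T(x)\cap T(x')}\big[\varphi(h_i(x))-\varphi(h_i(x'))\big].$$

The function $\Gamma$ is antisymmetric. The rows in $T(x)$ determine $\Gamma(x,x')$ for every $x'$.

**Algorithm 1: Tournament method**

1. If $\lambda\ge n\sqrt K$, return $0$. Otherwise set $\Lambda=\lceil\log_2(100|\mathcal X|)\rceil$, $u=t+\sqrt n$ and $p=\min(1,3\Lambda/u)$.
2. Put each row in $I$ independently with probability $p$, and read these rows. Let $\mathcal C=\{x\in\mathcal X:|T(x)\cap I|\le2pu\}$.
3. Repeat $\Lambda$ times, or until $\mathcal C$ is empty:
   - Draw a pivot $x$ uniformly from $\mathcal C$.
   - Read the columns in its support, and then the rows in $T(x)$.
   - Delete from $\mathcal C$ every $x'$ with $\Gamma(x,x')\le0$.
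4. Return the pivot with the smallest value of $P$.

### 3.2. An efficient method with active sets

The second method keeps an active set $W$ of fully read rows. It tests other rows against a randomly sparsified iterate. Each row reuses its random numbers, and an entropy term keeps the iterates stable. As a result, repeated tests mostly read the same entries.

For $U\in[0,1)^d$, define the rounding

$$\mathrm{rd}_\theta(x,U)_j=\mathrm{sign}(x_j)\,\theta\,\big\lfloor |x_j|/\theta+U_j\big\rfloor .$$

For uniform $U$ it is unbiased, and its expected $\ell_1$ norm is $\|x\|_1$. By Hoeffding's inequality,

$$\Pr\Big[\,|h_i(\mathrm{rd}_\theta(x,U))-h_i(x)|>\theta\sqrt{K\ell}\,\Big]\le2e^{-2\ell}. \tag{5}$$

Given a guess $B\in[1/(8K),6n]$ for $P^*$, set

$$r=\sqrt{2sB},\quad H=3r\sqrt K,\quad p=\min\Big(1,\frac{H\ell^3}{\epsilon^3B}\Big),\quad\theta=\frac\epsilon{\sqrt{K\ell}},\quad\eta=\frac{\epsilon B}{r\ell}.$$

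Let $\mathcal B=\{x:\|x\|_1\le r\}$. Since $r\sqrt K\ge1/2$, we have $h_i\le H$ on $\mathcal B$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=1/w$, where $w(a)=|a|+r/d$. Put

$$\Phi_W(x)=g(x)+\frac1p\sum_{i\in W}\varphi(h_i(x))+\eta\sum_j\psi(x_j).$$

On $\mathcal B$ the last term lies in $[0,\epsilon B]$, because $|\psi'|\le\log(1+d)$ on $[-r,r]$.

**Algorithm 2: Active-set method with guess $B$**

1. Put each row index in $I$ independently with probability $p$. Draw independent uniform vectors $U_i$ for $i\in I$. Set $W=\varnothing$.
2. For $k=0,1,2,\dots$:
   - Let $x^k$ minimize $\Phi_W$ over $\mathcal B$, with value $v_k$.
   - If $v_k>2B$ or $k>16KB/\epsilon^2$, report failure.
   - Test each $i\in I\setminus W$, and flag it if $h_i(\mathrm{rd}_\theta(x^k,U_i))>2\epsilon$.
   - If no row is flagged, return $x^k/(1-6\epsilon)$. Otherwise read the first flagged row and add it to $W$.

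There are at most $n+1$ iterations. Each solves an explicit strongly convex program, which the ellipsoid method does to exponentially small error in polynomial time. Such errors affect only constants below, so we analyze exact minimizers.

## 4. Convergence Analysis

**Theorem 4.1.** *For $0<\epsilon<1$, Algorithm 1 finds an $\epsilon$-solution after reading $O\big(s\ell\,(sn+(t+\sqrt n)d)\big)$ entries. If $\mathrm{NP}\subseteq\mathrm{BPP}$, it can be made efficient.*

**Theorem 4.2.** *For $0<\epsilon<1$, Algorithm 2 with a doubling search over $B$ is efficient, and finds an $\epsilon$-solution after reading $\tilde O\big((sn+td)K/\epsilon^5\big)$ entries.*

### 4.1. Proof of Theorem 4.1

If $\lambda\ge n\sqrt K$, then $0$ satisfies the optimality condition. Otherwise, round $x^*$ toward zero to obtain $\hat x\in\mathcal X$. Then $|h_i(\hat x)-h_i(x^*)|\le\tau$ for all $i$, so $|T(\hat x)|\le t$.

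**The optimum wins.** We claim that every $x\in\mathcal X$ satisfies

$$\Gamma(x,\hat x)\ge\tfrac12\|x-x^*\|^2-4\tau n\sqrt{nK}. \tag{6}$$

Write $D_i=y_i^*(h_i(x)-h_i(x^*))$. By (3), it suffices that row $i$ contributes at least $D_i-4\tau\sqrt{nK}$ to $\Gamma(x,\hat x)$.

- If $i\in T(x)\cap T(\hat x)$, it contributes at least $D_i-\tau$, since $\varphi$ is convex and 1-Lipschitz.
- If $i\notin T(x)$, it contributes zero, and $D_i\le\tau$ because $y_i^*h_i(x^*)\ge0$.
- If $i\notin T(\hat x)$, it contributes zero. Here $y_i^*\le2\tau$ and $|h_i(x)-h_i(x^*)|\le2\sqrt{nK}$.

This proves (6).

**Filtering.** Suppose $p<1$. By Chernoff's bound, Step 2 rejects $\hat x$ with probability at most $e^{-\Lambda}$. It keeps a given $x$ with $|T(x)|>4u$ with probability at most $e^{-\Lambda}$. So with probability at least $0.98$, it keeps $\hat x$ and keeps only candidates with $|T(x)|\le4u$. For $p=1$ this is certain. Step 2 reads at most $3\Lambda\sqrt n$ rows in expectation.

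**Elimination.** By antisymmetry, at least one member of each pair would delete the other, and every pivot deletes itself. Each round therefore at least halves $|\mathcal C|$ in expectation. After $\Lambda$ rounds, $\mathcal C$ is empty with probability at least $0.99$.

On these events some pivot $x$ deleted $\hat x$, and (6) gives $\|x-x^*\|^2\le8\tau n\sqrt{nK}$. On the ball of radius $\sqrt n$, the function $P$ is $3n\sqrt{dK}$-Lipschitz. The choice of $\tau$ and (4) now give $P(x)-P^*\le\epsilon/(8K)\le\epsilon P^*$. Each of the $\Lambda=O(s\ell)$ rounds reads at most $sn+4ud$ entries.

**Efficiency.** Membership in $\mathcal C$ is decidable in polynomial time from the entries already read. Such a set can be sampled almost uniformly in randomized polynomial time with an NP oracle (Jerrum et al., 1986). This proves the last assertion. ∎

### 4.2. Proof of Theorem 4.2

We may assume that $\epsilon$ is below a small absolute constant. We treat stability, the tests and the row sample in turn.

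**Lemma 4.3 (Stability).** *In every run, the tested iterates satisfy $\sum_j\max_k|x_j^k|=O(r\ell^3/\epsilon)$.*

*Proof.* The Bregman divergence of $\psi$ between $a$ and $b$ is at least

$$\frac{(a-b)^2}{2\max(w(a),w(b))}\ \ge\ \tfrac12\big(\sqrt{w(a)}-\sqrt{w(b)}\big)^2 .$$

Let $z_j^k=\sqrt{w(x_j^k)}$. The objectives increase with $k$, so optimality of $x^k$ gives

$$v_{k'}-v_k\ge\tfrac\eta2\|z^{k'}-z^k\|^2\qquad(k<k').$$

We now use the Rademacher–Menshov argument. Over the dyadic intervals of any one length, the squared norms of the increments of $z$ sum to at most $4B/\eta$. Every interval $[0,k]$ splits into dyadic intervals of distinct lengths, and there are at most $\ell$ lengths. Hence the coordinatewise maximum satisfies

$$\|\max_kz^k\|\le\|z^0\|+\ell\sqrt{4B/\eta}.$$

Since $x^0=0$, we have $\|z^0\|^2=r$. Also $B/\eta=r\ell/\epsilon$. Squaring finishes the proof. ∎

**Lemma 4.4 (Tests).** *With probability $1-e^{-\ell}$, every test estimates $h_i(x^k)$ within $\epsilon$. In expectation, the tests read $\tilde O(nsK/\epsilon^5)$ distinct entries.*

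*Proof.* Fix $I$ and $i\in I$. Consider the modified run that never tests row $i$. Its iterates are independent of $U_i$. The real run has the same iterates for as long as it tests row $i$. Accuracy therefore follows from (5) and a union bound over rows and iterations.

A test reads entry $(i,j)$ only if $(U_i)_j\ge1-\max_k|x_j^k|/\theta$ in the modified run. Lemma 4.3 applies to that run too. So the expected total is

$$O\big(pn\cdot r\ell^3/(\epsilon\theta)\big)=O(nsK\ell^7/\epsilon^5).\qquad∎$$

**Lemma 4.5 (Row sample).** *With probability $1-e^{-\ell/2}$, every $x\in\mathcal B$ satisfies*

$$\sum_{i=1}^n\varphi(h_i(x)-6\epsilon)\le\frac{1+O(\epsilon)}p\sum_{i\in I:\ h_i(x)>3\epsilon}\varphi(h_i(x))+O(\epsilon B).$$

*Proof.* This is immediate if $p=1$, so let $p<1$. We build nets by Maurey's method. For each $q\le2H$ of the form $3\epsilon(1+\epsilon)^k$ with $k\ge0$, let

$$Z_q=\Big\{z\in\tfrac{\epsilon q}{\sqrt{K\ell}}\,\mathbb Z^d:\ \|z\|_1\le2r\Big\}.$$

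Then $\log|Z_q|+\ell=O(H\ell^2/(\epsilon q))$. By (5) and Markov's inequality, every $x\in\mathcal B$ has some $z\in Z_q$ with $|h_i(z)-h_i(x)|\le\epsilon q$ for all $i$.

For a fixed set $E$, Chernoff's bound gives $|E\cap I|\ge(1-\epsilon)p|E|-v/\epsilon$ with probability at least $1-e^{-v}$. Apply this for all $q$ and all $z\in Z_q$, with

$$E=\{i:h_i(z)>(1+\epsilon)q\},\qquad v=\log|Z_q|+\ell .$$

Let $N(h)$ count the rows with $h_i(x)>h$, and let $N_I(h)$ count those in $I$. For $h\in[3\epsilon,H]$, choose $q\in[h,(1+\epsilon)h]$ and the corresponding $z$. Then $N((1+\epsilon)^3h)\le|E|$ and $|E\cap I|\le N_I(h)$, so

$$(1-\epsilon)\,N\big((1+\epsilon)^3h\big)\le\frac{N_I(h)}p+O\Big(\frac{H\ell^2}{p\epsilon^2h}\Big).$$

Multiply by $\min(h,1)$ and integrate over $[3\epsilon,H]$. The left side becomes at least

$$(1-O(\epsilon))\int_{6\epsilon}^{\infty}\min(v,1)N(v)\,dv\ \ge\ (1-O(\epsilon))\sum_i\varphi(h_i(x)-6\epsilon).$$

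The first term on the right becomes at most $1/p$ times the sampled sum in the statement. The second becomes $O(H\ell^3/(p\epsilon^2))=O(\epsilon B)$. ∎

We now prove the theorem, working on the events of Lemmas 4.4 and 4.5.

Suppose a run returns $x=x^k/(1-6\epsilon)$. Every row of $I\setminus W$ then has $h_i(x^k)\le3\epsilon$. Also $h_i(x)=(h_i(x^k)-6\epsilon)/(1-6\epsilon)$. Scaling the argument of $\varphi$ or $g$ by $\beta\ge1$ multiplies its value by at most $\beta^2$. Lemma 4.5 therefore gives

$$P(x)\le(1+O(\epsilon))v_k+O(\epsilon B)\le3B. \tag{7}$$

Suppose next that $B\ge P^*$. Then $x^*\in\mathcal B$ by (4). Each loss at $x^*$ is at most $H$. By Chernoff's bound, with probability $1-e^{-\ell}$,

$$v_k\le\Phi_I(x^*)\le(1+\epsilon)P^*+2\epsilon B\le2B\quad\text{for all }k. \tag{8}$$

A row $i$ added in iteration $k$ has $h_i(x^k)>\epsilon$. So any point $x$ has either $\|x-x^k\|\ge\epsilon/(2\sqrt K)$ or $h_i(x)\ge\epsilon/2$. In both cases its new objective is at least $v_k+\epsilon^2/(8K)$. Hence $v_k\ge k\epsilon^2/(8K)$, and by (8) the run cannot fail.

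Try $B=2^j/(8K)$ for $j=0,1,\dots$. By (7) and the previous paragraph, the first guess $B_0$ that returns lies in $[P^*/3,2P^*]$. Run once more with $B=3B_0$. By (7) and (8), the output is an $O(\epsilon)$-solution.

There are $O(\ell)$ runs, and all have $B\le6t$. Each reads $O(tK/\epsilon^2)$ full rows besides its tests. Rescaling $\epsilon$ completes the proof. ∎

## 5. Lower Bounds

Our main lower bound needs only the following worst-case hypothesis.

**Hypothesis 5.1.** *For each fixed $\alpha\in(0,1/4)$, no randomized polynomial-time algorithm distinguishes the following cases, for graphs with $\nu$ vertices and between $\nu$ and $\nu^{1+\alpha}$ edges.*

- ***Dense:** some nonempty set of $k\le\nu^\alpha$ vertices spans at least $k\log^4\nu$ edges.*
- ***Sparse:** every set of $k\le\nu^{1-2\alpha}$ vertices spans at most $k\log\nu$ edges.*

The Dense versus Random conjecture (Bhaskara et al., 2010; Chlamtáč et al., 2012; see Conjecture 1.4 of Chlamtáč et al., 2017) concerns constants $0<\beta<\alpha<1$ and sizes $k\le\sqrt\nu$. It says that polynomial-time algorithms, here allowed to be randomized, cannot distinguish $G(\nu,\nu^{\alpha-1})$ from graphs having a $k$-vertex subgraph of average degree $k^\beta$. Low-degree and sum-of-squares lower bounds support it (Dhawan et al., 2023; Jones et al., 2023).

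The conjecture implies Hypothesis 5.1. With $k=\nu^\alpha$ and $\beta=\alpha/2$, the second kind of graph is Dense. With high probability, the random graph has an edge count in the stated range, so a distinguisher can answer Dense outside that range. The random graph is also Sparse with high probability, since a union bound gives failure probability at most $\sum_{k\ge1}\nu^k(e\nu^{-\alpha})^{k\log\nu}$.

**Theorem 5.2.** *Assume Hypothesis 5.1, and fix $C\ge1$ and $\delta\in(0,1)$. No efficient algorithm finds a $1/400$-solution on all instances while reading at most*

$$Q=\big(s\log(ndK)\big)^CK^{1-\delta}\,n+(dtK)^Cn^{1-\delta}$$

*entries. This holds already for $s\le d^{\delta/8}$, $K=d\lceil\log^2d\rceil$, $t=3K$ and $n=d^{\lceil4C/\delta\rceil}$.*

On this family $Q\ge nd^{1-\delta}$, while Algorithm 1 reads $\tilde O(s^2n)=o(nd^\delta)$ entries. This is the separation stated in Section 2.3.

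**Theorem 5.3.** *Let $d\ge2$, $n\ge20000d^2$, $s=K=1$ and $t=6500d^2$. Every deterministic algorithm that finds a $1/400$-solution reads at least $n(d-1)/20$ entries on some instance, whatever its running time.*

**Proof sketch:** Both constructions use three kinds of rows.

- *Anchor rows* push all coordinates upward equally.
- Rare *blocking rows* each push one coordinate back, through a single large entry called its *spike*. The optimum lives on the coordinates that are blocked least.
- *Ordinary rows* have zero loss at the optimum and hide the blocking rows.

For Theorem 5.2, we add Gaussian noise with covariance $V^\top V$. A nonnegative null vector of $V$ cancels the noise and separates blocking rows from ordinary ones. If that vector is sparse, a few columns expose all blocking rows. We choose $V$ so that finding such a vector requires finding a small dense subgraph.

### 5.1. Planting the optimum

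**Lemma 5.4.** *Let $A$ contain $n_0$ anchor rows equal to $c\mathbf 1$, with $c>0$, and put $F=n_0c/2$. Let $x^\circ\ge0$ have support $S$ and satisfy $c\mathbf 1^\top x^\circ=1/2$. Put $y_i=\varphi'(h_i(x^\circ))$ and $f=A^\top y$. Suppose that $\|y\|_0\le3n_0$ and*

$$f_j=\lambda+x_j^\circ\quad(j\in S),\qquad |f_j|\le\lambda-F/8\quad(j\notin S).$$

*Then $x^\circ=x^*$. Moreover, for $s\ge|S|$, the $s$ largest coordinates in absolute value of any $1/400$-solution include a member of $S$.*

*Proof.* The conditions give $f\in\partial g(x^\circ)$, so $x^\circ$ is optimal. The gap $P(x)-P^*$ is the sum of $g(x)-g(x^\circ)-f^\top(x-x^\circ)$ and the Bregman divergences of the individual losses. The former is at least $\frac F8\|x_{S^c}\|_1$, and the latter are nonnegative.

Suppose the $s$ largest coordinates of $x$ miss $S$. Then $\|x_S\|_1\le\|x_{S^c}\|_1$. If $c\|x_{S^c}\|_1\ge1/8$, the gap is at least $n_0/128$. Otherwise $c\mathbf 1^\top x\le1/4$, and each anchor contributes at least $1/32$. Since $P^*\le3n_0$ by (4), the gap is at least $P^*/384$ in both cases. ∎

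### 5.2. Proof of Theorem 5.3

Set

$$L=100d,\quad n_0=6400d^2,\quad c=\frac1{40d},\quad \lambda=60d,$$

so that $F=80d$. The first $n_0$ rows are anchors. The entries of the other $n'\ge n/2$ rows are initially unset. An adversary sets each unset entry to $2c$ when it is read.

As soon as column $j$ contains at least $n'/10$ entries equal to $2c$, the adversary *closes* it. To do so, it picks $L$ rows whose $j$th entry is unset. In those rows it sets the $j$th entry to $-4/5$ and every other unset entry to $0$. It picks them so that every open column equals $2c$ in at most half of them.

Such a choice exists. At least $n'-(n'/10+1)-dL\ge0.7n'$ rows are available, and each open column equals $2c$ in at most a seventh of these. By Hoeffding's inequality, a random choice fails with probability at most $de^{-2L(5/14)^2}<1$.

Suppose the algorithm stops after fewer than $n(d-1)/20$ reads. Then at least two columns are open. Choose an open column $j^*$ other than the largest coordinate of the output. Close all other open columns, and set the remaining entries to $2c$. All rows have norm at most $1$.

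Take $x^\circ=20d\,e_{j^*}$. Anchors have $y_i=1/2$. Any other row has $y_i=1$ if $A_{ij^*}=0$, and $y_i=0$ if $A_{ij^*}=2c$. Hence $\|y\|_0\le n_0+dL=t$ and $f_{j^*}=F=\lambda+20d$.

For $j\ne j^*$, between $L/2$ and $L$ of the rows that closed $j$ have $y_i=1$. Therefore

$$0\le f_j\le F-\tfrac45\cdot\tfrac L2+2c\,dL=45d\le\lambda-F/8.$$

By Lemma 5.4, the instance satisfies the assumptions and the output is not a $1/400$-solution. ∎

### 5.3. From dense subgraphs to sparse null vectors

Take a graph as in Hypothesis 5.1, with $d$ edges. Put $m=\lfloor\nu^{1-2\alpha}/2\rfloor$. All asymptotics below are as $\nu\to\infty$.

Koiran & Zouzias (2014) related dense subgraphs to restricted eigenvalues. Here we need exact nonnegative null vectors that survive the deletion of columns.

**Lemma 5.5.** *In randomized polynomial time, one can construct an integer $s=\nu^{\alpha+o(1)}$ and a rational matrix $V$ with $d$ columns of squared norm $2$. With probability $1-o(1)$, they have the following properties.*

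1. *If the graph is Sparse, then $\|x\|_1^2\le5m\|Vx\|^2$ whenever $\|x\|_0\le m$.*
2. *If the graph is Dense, then for some $\rho\to\infty$ there is a set $M$ of $20\rho\le s$ columns with rank at most $\rho$. After deleting any $\rho$ or fewer members of $M$, the rest supports a nonzero $x\ge0$ with $Vx=0$.*

*Proof.* Let $D=\lceil\log\nu\rceil$. Let $q=\Theta(\log^3\nu)$ be a sufficiently large perfect square, and put $s=20q\lceil\nu^\alpha\rceil$. Give each edge $e$ an independent uniform vector $w_e\in\{\pm q^{-1/2}\}^q$. By Hoeffding's inequality, with probability $1-o(1)$ all distinct edges satisfy $|\langle w_e,w_{e'}\rangle|\le1/(4D)$.

The matrix $V$ has a block of $q$ rows for each vertex. Its column $V_e$ equals $w_e$ in the blocks of the two endpoints of $e$, and is zero elsewhere.

*Part 1.* Let $x$ be supported on a set $J$ of at most $m$ edges. Every subset of $J$ has at most $D$ times as many edges as endpoints. By Hall's theorem, we can assign each edge of $J$ to one of its endpoints so that each vertex receives at most $D$ edges.

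Define $z$ blockwise by $z_u=\sum\mathrm{sign}(x_e)w_e$, summing over the edges assigned to $u$. The inner-product bound gives $\|z\|^2\le\frac54m$. For $e\in J$, the number $\langle z,V_e\rangle$ equals $\mathrm{sign}(x_e)$ plus at most $2D$ terms, each at most $1/(4D)$ in absolute value. Hence $\|x\|_1/2\le\langle z,Vx\rangle\le\|z\|\|Vx\|$.

*Part 2.* Take the $k$ dense vertices and put $\rho=kq$. They span at least $20\rho$ edges. Let $M$ consist of $20\rho$ of them. These columns lie in a space of dimension $\rho$.

We use the counting argument of Wendel (1962). Condition on the vectors $w_e$ up to sign, and fix $\rho$ deleted columns. By Gordan's theorem, the remaining $19\rho$ columns lack a nonzero nonnegative null vector only if some vector has positive inner product with all of them.

Their orthogonal hyperplanes cut $\mathbb R^\rho$ into at most $\sum_{i\le\rho}\binom{19\rho}{i}\le(20e)^\rho$ regions. So this event has probability at most $(20e)^\rho2^{-19\rho}$ over the signs. There are at most $(20e)^\rho$ deleted sets, and the total failure probability is at most $100^{-\rho}$. ∎

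### 5.4. Proof of Theorem 5.2

Suppose an algorithm as in the theorem exists. Set $\alpha=\delta/(C+8)$, and fix $V$ and $s$ satisfying Lemma 5.5. For large $\nu$ we have $s\le d^{\delta/8}$. Take $K,t,n$ as in the theorem, and set

$$L=\lceil\log^2d\rceil,\quad n_0=dL,\quad c=1/\lceil\sqrt d\rceil,\quad F=n_0c/2,\quad\lambda=F/2,\quad b=F/L.$$

**The random matrix.** The first $n_0$ rows of $A$ are anchors $c\mathbf 1$. The other $n'=n-n_0$ rows are independent. To generate one, draw $\xi\sim N(0,V^\top V)$ and round its coordinates down to multiples of $c/d$. Then:

- for each $j$, with probability $\pi=L/n'$, the row is a blocking row of type $j$, equal to $\xi-be_j$, and its $j$th entry is its spike;
- with the remaining probability, the row is ordinary, equal to $\xi+4c\mathbf 1$.

This distribution can be sampled in polynomial time up to exponentially small total variation error, which we ignore.

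**A trial.** Sample $A$ and run the algorithm on it. The matrix $A$ need not satisfy the sparsity assumption. We therefore stop the algorithm if it attempts more than $Q$ reads, or exceeds its polynomial time bound for the matrices $A'$ defined below.

The trial outputs a *list* of columns. It contains the types of all spikes read, and the $s$ largest coordinates of the algorithm's output, if there is one.

**Lemma 5.6 (The list meets every sparse null vector).** *Suppose a fixed set $M'$ of at most $s$ columns supports a nonzero nonnegative null vector of $V$. Then the list meets $M'$ with probability at least $1/2$.*

*Proof.* Let $x^\circ$ be a vertex of the polytope

$$\{x\ge0:\ Vx=0,\ c\mathbf 1^\top x=1/2,\ \mathrm{supp}(x)\subseteq M'\},$$

and let $S$ be its support. As a vertex, $x^\circ$ has polynomial bit length.

Let $N_j$ be the number of blocking rows of type $j$. Let $\Xi$ be the sum of the noise vectors of all blocking rows. With probability $1-o(1)$, all noise entries are $O(\sqrt{\log n})$ in absolute value, and

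$$|N_j-L|\le L/16,\qquad|\Xi_j|\le F/16\qquad\text{for all }j. \tag{9}$$

The first bound in (9) is Chernoff's. Given the row types and the first bound, each $\Xi_j$ is within $4F/d$ of a centered Gaussian of variance at most $4dL$. Since $F^2/(dL)=\Theta(\log^2d)$, the second bound follows.

On this event, form $A'$ by replacing $b$, in every blocking row of type $j\in S$, with

$$b_j=\frac{F/2+\Xi_j-x_j^\circ}{N_j}.$$

Since $x_j^\circ\le1/(2c)\le F/16$, we have $0\le b_j\le b\le\sqrt d$. Thus all rows of $A'$ have squared norm $O(d\log n)\le K$.

Because $Vx^\circ=0$ and we rounded down, every noise vector satisfies $-1/(2d)\le\xi^\top x^\circ\le0$. So at $x^\circ$, ordinary rows have $y_i=0$, blocking rows have $y_i=1$, and anchors have $y_i=1/2$. Hence $\|y\|_0\le3n_0=t$, and $f=A'^\top y$ satisfies

$$f_j=F+\Xi_j-N_jb_j=\lambda+x_j^\circ\quad(j\in S),$$

$$|f_j|=|F+\Xi_j-N_jb|\le F/8\le\lambda-F/8\quad(j\notin S).$$

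By Lemma 5.4, $A'$ satisfies all the assumptions. With probability at least $2/3$, the algorithm run on $A'$ returns a point whose $s$ largest coordinates meet $S$.

Run it on $A$ with the same coins. The two matrices differ only at spikes with types in $S$. Either it reads such a spike, or the two runs coincide. So the list meets $S$ with probability at least $2/3-o(1)$. ∎

**Lemma 5.7 (The list is short for Sparse graphs).** *If the graph is Sparse, the expected number of spikes read is at most $8L\frac dm\frac Qn+2L$.*

*Proof.* Fix a non-anchor row $i$. Condition on all other rows and on the algorithm's coins. The algorithm becomes a decision tree on row $i$. We may give it unrounded entries and let it do the rounding. Let $Z$ be the number of distinct entries it reads in this row.

Put $\Sigma=V^\top V$. Write $\mathbb E_0$ for expectation when the row has the ordinary law $N(4c\mathbf 1,\Sigma)$, and $\mathbb E_1$ when it has law $N(0,\Sigma)$. A blocking row looks exactly like the latter until its spike is read. So the probability of reading a spike in row $i$ is

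$$\pi\sum_j\Pr\nolimits_1[\text{entry }j\text{ is read}]=\pi\,\mathbb E_1Z. \tag{10}$$

Stop the tree after at most $m$ reads, and let $J$ be the set read. By Lemma 5.5, the principal submatrix $\Sigma_J$ is invertible, and

$$v:=16c^2\,\mathbf 1^\top\Sigma_J^{-1}\mathbf 1=16c^2\max_{0\ne x\in\mathbb R^J}\frac{(\mathbf 1^\top x)^2}{\|Vx\|^2}\le80c^2m\le40\nu^{-2\alpha}.$$

If $J$ is empty, take $v=0$.

For real $\gamma$, compare the row law $N(4c(1-\gamma)\mathbf 1,\Sigma)$ with the ordinary law. The tree chooses each position from earlier answers, so the likelihood ratio of the stopped transcript is the ratio of the Gaussian densities on $J$. For observed values $a_J$, this is

$$\mathcal R_\gamma=\exp(\gamma X-\gamma^2v/2),\qquad X=-4c\,\mathbf 1^\top\Sigma_J^{-1}(a_J-4c\mathbf 1).$$

We have $\mathbb E_0\mathcal R_\gamma=1$ and $\mathcal R_1^\gamma=\mathcal R_\gamma e^{(\gamma^2-\gamma)v/2}$. Take $\gamma=1+\log_2d$. The uniform bound on $v$ gives $\mathbb E_0\mathcal R_1^\gamma\le2$ for large $\nu$. Therefore

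$$\mathbb E_0[\mathcal R_1;\ \mathcal R_1>2]\le2^{1-\gamma}\cdot2=2/d.$$

Since $Z\le d$, it follows that

$$\mathbb E_1Z\le\frac dm\,\mathbb E_1\min(Z,m)\le\frac dm\Big(2\,\mathbb E_0Z+\frac{2m}d\Big).$$

Now remove the conditioning. Each row is ordinary with probability at least $1/2$, independently of everything conditioned on. So the averages of $\mathbb E_0Z$, summed over all rows, total at most $2Q$. Summing (10) gives at most $\pi(4Qd/m+2n')$. The claim follows from $\pi=L/n'\le2L/n$. ∎

**The distinguisher.** Run $s$ independent trials with the same $V$, and let $\mathcal J$ be the union of their lists. Answer Dense exactly when the columns of $V$ indexed by $\mathcal J$ are linearly dependent. This takes polynomial time.

Suppose the graph is Dense. While the current union contains at most $\rho$ members of $M$, the rest of $M$ supports a nonzero nonnegative null vector. By Lemma 5.6, the next trial then adds a new member of $M$ with conditional probability at least $1/2$. After $s\ge20\rho$ trials, $|\mathcal J\cap M|>\rho$ with probability $1-o(1)$. These columns are dependent, since $M$ has rank at most $\rho$.

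Suppose the graph is Sparse. Our choice of $n$ gives $(dtK)^C\le n^\delta$, so

$$Q/n\le\nu^{C\alpha+(1+\alpha)(1-\delta)+o(1)},\qquad d/m\le\nu^{3\alpha+o(1)}.$$

By Lemma 5.7, $\delta=(C+8)\alpha$ and $\alpha<1/9$,

$$\mathbb E|\mathcal J|\le s\Big(s+8L\frac dm\frac Qn+2L\Big)\le\nu^{1-3\alpha+o(1)}=o(m).$$

Thus $|\mathcal J|\le m$ with probability $1-o(1)$. By Lemma 5.5, these columns are independent.

The distinguisher is correct with probability $1-o(1)$ in both cases, contradicting Hypothesis 5.1. ∎
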